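# Local Operators and Forbidden Minors: No Countable Basis for Two-Valued Paradoxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every local consequence operator of an acyclic logic program has a fixed point, whichever finite set of truth values is used. We ask how far the hypothesis on the dependency graph can be weakened. For two truth values, we show that the countable graphs on which all local operators have fixed points cannot be described by any countable list of forbidden subgraphs, subdivisions or minors. In fact, this class lies outside the σ-algebra generated by the analytic sets. The same holds for the kernel-perfect graphs, and both statements remain true among graphs without cycles. We derive an effective lower bound for finite normal programs. We also construct a cycle-free graph on which every two-valued local operator has a fixed point, while some three-valued one has none.

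**Keywords** Logic Programming, Fixed Points, Dependency Graphs, Kernels, Yablo's Paradox.

## 1 Introduction

The meaning of a logic program is usually given by a fixed point of a semantic operator, and a recurrent network can approximate that meaning only if the fixed point exists. Hitzler, Hölldobler and Seda end their study of such networks with a general guarantee [HHS04, Theorem 4.23]. If a program is acyclic, then each of its local consequence operators has a unique fixed point, to which all iterations converge. Their hypothesis concerns only the dependency graph, and they point out that the choice of many-valued logic plays no role.

Existence alone holds on many more graphs, for instance on all cycle-free graphs with finite out-degrees. It fails on the graph of Yablo's paradox [Yab93], which has an edge from $i$ to $j$ for all natural numbers $i<j$. Rabern, Rabern and Macauley [RRM13] call a graph *dangerous* if it carries a two-valued local operator without a fixed point, and they ask for a characterization of these graphs. Beringer and Schindler [BS17] conjectured that the only obstructions are cycles and finitary Yablo minors. Walicki [Wal19] made a related conjecture for kernels, which is known under restrictions on the number of ends [Wal19, DW26].

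A recent note [Not26] gives a countable cycle-free dangerous graph without a finitary Yablo minor, and a graph of size continuum with the same exclusions and no kernel. Among its remaining questions are the countable case for kernels and the general problem of [RRM13]. Any single counterexample, however, may simply be added to the list of obstructions.

Our first main result is that no countable list will do. For any countable list of subgraphs, subdivisions or minors whose presence forces danger, there is a countable cycle-free graph which avoids the whole list and does not even have a kernel. Countable Boolean combinations of such conditions cannot characterize the dangerous graphs either. The proof rests on a fixed-point theorem for a family of graphs within which danger can be decided exactly.

That theorem requires two truth values. Our second main result is that it fails for three. Thus the independence from the logic observed in [HHS04] does not persist for all graphs which guarantee fixed points.

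Section 2 fixes notation. Section 3 contains the fixed-point theorem and the constructions. Section 4 derives the lower bounds, for graphs and for finite programs, and Section 5 concludes.

## 2 Basic Notions

> *This section recalls local operators, kernels and analytic sets, and introduces the level mappings used later. We work in ZFC.*

### 2.1 Graphs and Local Operators

All graphs are directed and countable, and cycles and paths are directed. Let $G$ have vertex set $V$, and let $\mathcal T$ be a set of $n\ge2$ truth values. An operator $T:\mathcal T^V\to\mathcal T^V$ is *local* if $T(I)(v)$ depends only on the values of $I$ at the out-neighbours of $v$. No measurability is assumed. We call $I(v)=T(I)(v)$ the *equation at* $v$. The graph is *$n$-harmless* if every $n$-valued local operator has a fixed point, and *$n$-dangerous* otherwise.

The *dependency graph* of a normal program $P$ has the ground atoms as vertices, with an edge from the head of each ground clause to each atom in its body. The single-step operator $T_P$ is local on this graph, and its fixed points are the *supported models* of $P$. As in [HHS04], an operator $T$ is a *consequence operator* if $T(I)(B)\leftarrow I(\mathtt{body})$ evaluates to true for every $I$ and every ground clause $B\leftarrow\mathtt{body}$.

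A *kernel* is a set $K$ of vertices such that $v\in K$ if and only if no out-neighbour of $v$ lies in $K$. A graph is *kernel-perfect* if all its induced subgraphs have kernels. Every 2-harmless graph is kernel-perfect: for the subgraph induced on $W$, let $T(I)(v)$ be true when $v\in W$ and all out-neighbours of $v$ are false in $I$.

**2.1 Lemma** Let $T$ be local, and let $W$ be a set of vertices of finite out-degree which contains no cycle. Then every valuation of $V\setminus W$ extends to one satisfying the equations at all vertices of $W$.

**Proof:** Each equation defines a closed subset of the compact space $\mathcal T^W$. Any finitely many can be satisfied together by evaluating out-neighbours first. ■

### 2.2 Classes of Graphs

We identify graphs on $\mathbb N$ with points of $2^{\mathbb N\times\mathbb N}$. A class is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. The graphs containing a given graph as a subgraph, induced subgraph, subdivision or (finitary) minor form an analytic class. Indeed, containment asserts the existence of countably many vertices, paths and branch sets subject to Borel conditions.

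We use the following facts from [Kec95]. Analytic sets are closed under countable unions and Borel preimages. There is an analytic subset of $2^{\mathbb N}\times2^{\mathbb N}$ having every analytic subset of $2^{\mathbb N}$ as a section, so some coanalytic set is not analytic. For each analytic $E\subseteq 2^{\mathbb N}$, there is a continuous map $p\mapsto U(p)$ into the non-empty trees on $\mathbb N$ such that $p\in E$ if and only if $U(p)$ has an infinite branch.

### 2.3 Trees and Level Mappings

A *node* is a finite sequence of natural numbers, and the *root* is the empty sequence. The *children* of $s$ are the nodes $sj$ with $j\in\mathbb N$.

**2.2 Definition** Let $A$ be a set of nodes.

(a) A *cofinite level mapping* for $A$ is a map $r$ from nodes to ordinals such that, for each $s$, all but finitely many children $t$ of $s$ satisfy $r(t)\le r(s)$, with strict inequality if $t\in A$.

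(b) A *Laver tree at $s$* is a tree $L$ of nodes with least element $s$, each member of which has infinitely many children in $L$. It is *$A$-recurrent* if each of its infinite branches meets $A$ infinitely often.

The following dichotomy is a form of the progress-measure analysis of Büchi games [Kla94]; compare also [GRSS95]. We include the short proof.

**2.3 Lemma** A set $A$ has a cofinite level mapping if and only if there is no $A$-recurrent Laver tree at any node.

**Proof:** If both existed, we could follow the tree through children obeying the inequalities, and obtain an infinite descending sequence of ordinals.

Conversely, define sets $Z_\xi$ by recursion. Let $Y$ consist of the nodes lying in no $Z_\eta$ with $\eta<\xi$. Mark nodes of $Y$ in transfinite stages: a node is marked once infinitely many of its children lie in $Y\cap A$ or were marked earlier. Let $Z_\xi$ consist of the nodes of $Y$ which are never marked. All but finitely many children of such a node lie in an earlier $Z_\eta$ or in $Z_\xi\setminus A$. Hence, if the $Z_\xi$ exhaust the nodes, putting $r=\xi$ on $Z_\xi$ gives a cofinite level mapping.

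Otherwise we reach a non-empty $Y$ all of whose nodes are marked. Each $s\in Y$ then has infinitely many children which lie in $Y\cap A$ or were marked before $s$. Following these children gives an $A$-recurrent Laver tree. ■

## 3 Trees of Blocks

> *In this section, we show that a cofinite level mapping guarantees two-valued fixed points on a family of graphs. We then show that neither the level mapping nor the restriction to two values can be dropped.*

### 3.1 Existence of Fixed Points

**3.1 Definition** A *tree of blocks over $A$* is a graph whose vertices are partitioned into *blocks* $Q_t$, one for each node $t$ other than the root. Each block has a distinguished vertex $x_t$, its *port*, and the following hold.

(i) No block contains a cycle. For $t=sj$, every edge leaving $Q_t$ ends in a port $x_{si}$ with $i>j$ or in a port $x_{tl}$.

(ii) If $t\notin A$, all vertices of $Q_t$ have finite out-degree. If $t\in A$, there may be one exception $h$. In that case, let $R_t$ consist of $h$ and the vertices of $Q_t$ reachable from it. Then $R_t$ contains no infinite path, and every edge leaving $R_t$ ends in a port $x_{tl}$.

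Such a graph is cycle-free, because edges between blocks go forward in the lexicographic order of nodes.

Fix a local operator with values $\{0,1\}$ on a tree of blocks. For $t=sj$ and $y,z\in2^{\mathbb N}$, give each $x_{si}$ with $i>j$ the value $y_i$, and each $x_{tl}$ the value $z_l$. Let $\Phi_t(y,z)$ be the set of values taken at $x_t$ by the solutions of the equations in $Q_t$. It depends on $y$ only through the coordinates greater than $j$.

**3.2 Lemma** The set $\Phi_t(y,z)$ is non-empty. For fixed $z$, the relation $b\in\Phi_t(y,z)$ is closed in $(b,y)$. If $t\notin A$, it is closed in $(b,y,z)$.

**Proof:** Suppose all out-degrees in $Q_t$ are finite. Solutions exist by Lemma 2.1. The triples consisting of $y$, $z$ and a solution form a compact set, and the relation is a projection of this set.

If there is an exceptional vertex, then $z$ determines the values on $R_t$ by well-founded recursion. With $z$ fixed, the same argument applies to $Q_t\setminus R_t$. ■

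**3.3 Theorem** If $A$ has a cofinite level mapping, then every tree of blocks over $A$ is 2-harmless.

**Proof:** We use the following observation.

(∗) For each $j$, let $F_j(y)\subseteq\{0,1\}$ be non-empty, have closed graph, and depend only on the coordinates of $y$ greater than $j$. Then some $y$ satisfies $y_j\in F_j(y)$ for all $j$.

Indeed, the first $n$ conditions can be met by working backwards, and compactness does the rest.

For nodes $s$ and ordinals $\alpha$, define $D_s^\alpha\subseteq2^{\mathbb N}$ by $D^0_s=2^{\mathbb N}$,

$$D_s^{\alpha+1}=\{y:\text{for each }j\text{ there is }z\in D^\alpha_{sj}\text{ with }y_j\in\Phi_{sj}(y,z)\},$$

and intersection at limits. These sets decrease with $\alpha$, so the whole family eventually stabilizes.

Suppose the final sets are non-empty. Starting at the root, we can then choose $y^s$ in the final set for each $s$, with $y^s_j\in\Phi_{sj}(y^s,y^{sj})$ for all $j$. Give the port $x_{sj}$ the value $y^s_j$ and fill in each block by a corresponding solution. This is a fixed point. So it suffices to prove by induction on $\alpha$ that all $D^\alpha_s$ are non-empty.

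At a successor, choose $z^j\in D^\alpha_{sj}$ and apply (∗) to the relations $\Phi_{sj}(\cdot,z^j)$. Now let $\lambda$ be a limit, and put

$$\Lambda_s=\bigcap_{\alpha<\lambda}\overline{D^\alpha_s}.$$

Call $b$ *available for $t$ at $y$* if for every $\alpha<\lambda$ there is $z\in D^\alpha_t$ with $b\in\Phi_t(y,z)$.

Let $r$ be the level mapping. We show $D_s^\lambda\neq\emptyset$ by a second induction, on $r(s)$. Assume this for all nodes of level less than $\xi$. Call a node *low* if its level is less than $\xi$, and *flat* if it has level $\xi$ and is not in $A$.

*Claim.* For each $s$ of level $\xi$ there is $y^s\in\Lambda_s$ such that every $j$ satisfies one of the following:

(a) $y^s_j$ is available for $sj$ at $y^s$;

(b) $sj$ is flat, and $\Phi_{sj}(y^s,z)=\{0,1\}$ for all $z\in\Lambda_{sj}$.

Given the claim, we show by induction on $\alpha\le\lambda$ that $y^s\in D^\alpha_s$ for all $s$ of level $\xi$ simultaneously. Only the step from $\alpha$ to $\alpha+1$ needs comment. In case (a), a witness in $D^\alpha_{sj}$ exists by definition. In case (b), $y^{sj}$ is a witness, since it lies in $\Lambda_{sj}$ and, inductively, in $D^\alpha_{sj}$. Thus $D^\lambda_s\ne\emptyset$, and it remains to prove the claim.

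Choose $k$ such that $sj$ is low or flat for all $j\ge k$.

*The coordinates $j\ge k$.* If $sj$ is low, fix $z^j\in D^\lambda_{sj}$. If $sj$ is flat, put

$$O_{jb}=\{y:\Phi_{sj}(y,z)=\{b\}\text{ for some }z\in\Lambda_{sj}\}\qquad(b=0,1).$$

By Lemma 3.2, the condition $\Phi_{sj}(y,z)=\{b\}$ is open in $(y,z)$. So $O_{jb}$ is open. Also, $b$ is available for $sj$ at each of its points, because every neighbourhood of a point of $\Lambda_{sj}$ meets every $D^\alpha_{sj}$ with $\alpha<\lambda$.

Partition $O_{j0}\cup O_{j1}$ into clopen sets $C_{jm}$, $m\in\mathbb N$, possibly empty, such that each depends only on coordinates greater than $j$ and lies in one of the two open sets. Choose $b_{jm}$ with $C_{jm}\subseteq O_{jb_{jm}}$. Let $E_n$ be the set of $y$ such that, for all $j\ge k$:

- if $sj$ is low, then $y_j\in\Phi_{sj}(y,z^j)$;
- if $sj$ is flat and $y\in C_{jm}$ with $m<n$, then $y_j=b_{jm}$.

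The sets $E_n$ are closed, decrease with $n$, and do not depend on the first $k$ coordinates.

We check that $E_n$ meets $D_s^{\alpha+1}$ for each $\alpha<\lambda$. For $j\ge k$ with $sj$ low, let $F_j=\Phi_{sj}(\cdot,z^j)$. For every other $j$, start with $F_j=\Phi_{sj}(\cdot,z)$ for some $z\in D^\alpha_{sj}$. If $j\ge k$ and $sj$ is flat, redefine $F_j$ to be $\{b_{jm}\}$ on $C_{jm}$ for each $m<n$. These are finitely many clopen sets, so the graph of $F_j$ remains closed. The point supplied by (∗) lies in $E_n$, and it lies in $D^{\alpha+1}_s$ because the new values are available.

By compactness, there is $y\in\Lambda_s\cap\bigcap_nE_n$. Every point of $\bigcap_nE_n$ satisfies (a) or (b) for each $j\ge k$. Indeed, (a) holds if $sj$ is low, or if $sj$ is flat and the point lies in $O_{j0}\cup O_{j1}$. In the remaining case no $z\in\Lambda_{sj}$ makes $\Phi_{sj}$ a singleton. Since there are only two truth values, this gives (b).

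*The coordinates $j<k$.* Fix $\alpha<\lambda$ and choose $w^j\in D^\alpha_{sj}$ for $j<k$. Take a sequence in $D^{\alpha+1}_s$ converging to $y$. In each of its terms, recompute the coordinates $j=k-1,\dots,0$, in this order, using $\Phi_{sj}(\cdot,w^j)$. The modified terms still lie in $D^{\alpha+1}_s$.

A subsequence converges to some $y'\in\overline{D_s^{\alpha+1}}$ which agrees with $y$ from coordinate $k$ on. By Lemma 3.2, $y'_j\in\Phi_{sj}(y',w^j)$ for $j<k$. There are only $2^k$ possibilities for $y'$, so one of them occurs for cofinally many $\alpha<\lambda$. This point lies in $\Lambda_s\cap\bigcap_nE_n$ and satisfies (a) for $j<k$. We take it as $y^s$. ■

### 3.2 Graphs without Kernels

We now choose blocks for which the converse holds. Each port acts as a Yablo sentence with a deadline: it says that no later sibling up to the deadline is true. The deadline is supplied by its children.

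**3.4 Definition** The graph $G_A$ is defined as follows. For $t=sj$, the block $Q_t$ has vertices $a_i,b_i$ for $i>j$, vertices $c_l$ for $l\in\mathbb N$, vertices $d_{lm}$ for $l<m$, and a vertex $h$. Its port is $x_t=a_{j+1}$. The edges are

$$a_i\to b_i,\qquad a_i\to x_{si},\qquad b_i\to a_{i+1},\qquad b_i\to d_{lm}\ \ (l<m\le i),$$

$$d_{lm}\to c_l,\qquad d_{lm}\to c_m,\qquad c_l\to x_{tl}.$$

If $t\in A$, we add all edges $b_i\to h$ and $h\to d_{lm}$.

This is a tree of blocks over $A$. Its vertex set does not depend on $A$, and we identify it computably with $\mathbb N$. Then $A\mapsto G_A$ is continuous, and $G_A$ is uniformly computable from $A$.

**3.5 Proposition** Let $L$ be an $A$-recurrent Laver tree at $s_0$. Then the subgraph of $G_A$ induced on the blocks $Q_t$ with $t\in L\setminus\{s_0\}$ has no kernel.

**Proof:** Suppose $K$ is a kernel. For $t\in L$, put $X_t=\{l:x_{tl}\in K\}$. If $|X_t|\ge2$, let $\rho(t)$ be its second smallest element. Otherwise let $\rho(t)=0$ if $t\in A$, and $\rho(t)=\infty$ if $t\notin A$.

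Consider the block of $t=sj\in L\setminus\{s_0\}$. We have $d_{lm}\in K$ exactly when $l,m\in X_t$. For $t\in A$, we have $h\in K$ exactly when $|X_t|<2$. So $b_i\in K$ if and only if $i<\rho(t)$ and $a_{i+1}\notin K$. Therefore

$$a_i\in K\iff i\notin X_s\text{ and }\big(i\ge\rho(t)\text{ or }a_{i+1}\in K\big).$$

If $\rho(sj)$ is finite, this unwinds to

$$j\in X_s\iff X_s\text{ contains no }i\text{ with }j<i\le\max\{j+1,\rho(sj)\}.\tag{1}$$

Suppose $s\in L$ and $\rho$ is finite at all children of $s$ in $L$. For each such child $sj$, (1) shows that $X_s$ has an element which is at least $j$. So $X_s$ is infinite. Applying (1) to its least element $j$, we obtain

$$\rho(sj)<\rho(s)<\infty.\tag{2}$$

Hence every node of $L$ with $\rho=\infty$ has a child in $L$ with $\rho=\infty$. Such nodes lie outside $A$, so recurrence shows that there are none. But then (2) applies throughout $L$ and gives an infinite descending sequence of natural numbers. ■

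Lemma 2.3, Theorem 3.3 and Proposition 3.5 together give the following.

**3.6 Theorem** For every set $A$ of nodes, the following are equivalent.

(a) $G_A$ is 2-harmless.

(b) $G_A$ is kernel-perfect.

(c) There is no $A$-recurrent Laver tree at any node.

(d) $A$ has a cofinite level mapping.

### 3.3 Three Truth Values

**3.7 Theorem** There is a computable cycle-free graph $G^*$ which is 2-harmless, but is $n$-dangerous for every $n\ge3$.

**Proof:** Let $A$ consist of the nodes whose last entry is 0 or 1. For $t=sj$, the block $Q_t$ has vertices $h$ and $a_i$ for $i>j$, with port $a_{j+1}$. The out-neighbours of $a_i$ are $a_{i+1}$, the $x_{sl}$ with $j<l\le i$, and the $x_{tl}$ with $l\le i$. If $t\in A$, we add all edges $a_i\to h$ and $h\to x_{tl}$. A constant map is a cofinite level mapping for $A$, so $G^*$ is 2-harmless by Theorem 3.3.

We define a local operator with values $\{0,1,\star\}$ and no fixed point. This suffices, since further values can be read as 0 and never produced.

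For $z\in\{0,1,\star\}^{\mathbb N}$, define the following quantities. Occurrences of $1$ and $\star$ are counted only at positions $\ge2$, and a position which does not exist is $\infty$.

- $m_1(z)$ and $m_2(z)$ are the positions of the first and second $\star$.
- $c(z)$ is the position of the second 1 after $m_1(z)$ if $z_1=1$, and the position of the second 1 otherwise.
- $\sigma(z)=c(z)$ if $z_0=1$, and $\sigma(z)=0$ otherwise.
- $\tau(z)$ is the minimum of $m_2(z)$, of $m_1(z)$ if $z_1\ne1$, and of $c(z)$ if $z_0\ne1$.
- $\tau^\circ(z)=\tau(z)$ if this is finite, and $\tau^\circ(z)=0$ otherwise.

For $i\ge1$, the entries $z_0,\dots,z_i$ determine whether each of $m_1,c,\sigma,\tau$ is at most $i$ and, if so, its value.

In the block of $t=sj$, write $y_l$ for the value at $x_{sl}$ and $z_l$ for the value at $x_{tl}$.

Suppose first that $j\le1$. Let $h$ take the value 1 if $\tau(z)<\infty$, and 0 otherwise. From $h$ and $z_0,\dots,z_i$, the vertex $a_i$ determines whether $\tau^\circ(z)\le i$ and, if so, its value. If $\tau^\circ(z)>i$, it copies $a_{i+1}$. Otherwise it outputs the truth value, 1 or 0, of the statement $m_1(y)\le\tau^\circ(z)$ when $j=1$, and of the statement $c(y)\le\tau^\circ(z)$ when $j=0$. These statements involve only $y_{j+1},\dots,y_i$ among the entries of $y$.

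For $j\ge2$, let the isolated vertex $h$ be 0, and give $a_i$ the value in the first applicable line:

1. $\star$, if $i>\tau(z)$;
2. $0$, if $y_i=\star$;
3. $\star$, if $a_{i+1}$ has value $\star$;
4. $1$, if $i>\sigma(z)$;
5. $0$, if $y_i=1$;
6. the value of $a_{i+1}$.

This operator is local. Suppose it has a fixed point. Let $z^s$ list the values at the ports of the children of $s$, and write $\tau(s)$ for $\tau(z^s)$, and so on. We have the following for every $s$.

(i) $z^s_1=1$ if and only if $m_1(s)\le\tau^\circ(s1)$, and $z^s_0=1$ if and only if $c(s)\le\tau^\circ(s0)$. In particular, $\sigma(s)$ is finite.

(ii) If $j\ge2$ and $z^s_j=\star$, then $z^s$ has no $\star$ at a position $i$ with $j<i\le\tau(sj)$. Otherwise line 2 gives $a_i$ the value 0, and no earlier $a_{i'}$ has value $\star$.

(iii) Suppose $j\ge2$ and $z^s$ has no $\star$ from position $j$ on. Then $\tau(sj)=\infty$, and $z^s_j=1$ if and only if $z^s$ has no 1 at a position $i$ with $j<i\le\sigma(sj)$. Indeed, line 2 never applies, so a $\star$ at any $a_i$ would propagate to the port. Hence only lines 4–6 apply.

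Suppose $\tau(s)=\infty$. Then $m_2(s)=\infty$. By (i) and the definition of $\tau$, we have $z^s_1=1$ exactly when $m_1(s)$ is finite. Put $k=m_1(s)$ in that case, and $k=1$ otherwise. In both cases $c(s)$ is the position of the second 1 after $k$.

Now (iii) applies to all $j>k$, so $z^s$ has infinitely many 1s and $c(s)$ is finite. As $\tau(s)=\infty$, it follows that $z^s_0=1$. If $j$ is the position of the first 1 after $k$, then (iii) gives

$$\tau(sj)=\infty\quad\text{and}\quad\sigma(sj)<c(s)=\sigma(s).$$

This cannot be repeated for ever. Hence $\tau$ is finite at every node, and $\tau^\circ=\tau$.

Finally, consider which term attains the minimum defining $\tau(s)$. If it is $m_2(s)$, then (ii) gives $\tau(s)>\tau(sj)$ for $j=m_1(s)$. In the other two cases, (i) gives $\tau(s)>\tau(s1)$ or $\tau(s)>\tau(s0)$. So every node has a child with smaller $\tau$, which is impossible. ■

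## 4 Lower Bounds for Characterizations

> *In this section, we use Theorem 3.6 to rule out countable lists of obstructions in two-valued logic. We then pass from graphs to finite programs.*

### 4.1 Previous Work

It is known that the existence of a stable model of a finite program is $\Sigma^1_1$-complete [MNR94], as is the existence of a kernel in a computable graph [BGW12]. These results concern one operator at a time. They do not exclude a short list of obstructions, because a graph with a kernel may still be dangerous. For that purpose we need a reduction whose solvable instances are solvable for *all* two-valued local operators, and Theorem 3.3 supplies it.

The idea of excluding a basis by a complexity bound comes from the work of Todorčević and Vidnyánszky on Borel chromatic numbers [TV21].

### 4.2 Classes of Graphs

**4.1 Theorem** Let $\mathcal X$ be a class of graphs on $\mathbb N$ which contains no cycle-free 2-harmless graph.

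(a) If $\mathcal X$ contains every cycle-free graph without a kernel, then $\mathcal X$ is not analytic.

(b) If $\mathcal X$ contains every cycle-free graph which is not kernel-perfect, then $\mathcal X$ is not in the σ-algebra generated by the analytic sets.

In particular, (b) applies to the 2-dangerous graphs and to the graphs which are not kernel-perfect.

**Proof:** (a) Let $U$ be a non-empty tree on $\mathbb N$. Call a node *alive* if it is entrywise at least as large as some member of $U$ of the same length. Cut each node $t$, from the left, into consecutive pieces, ending a piece as soon as it ceases to be alive. Let $A_U$ consist of the nodes whose last entry ends a piece.

Suppose $U$ has no infinite branch. By König's lemma, no infinite sequence has all its initial segments alive. So the tree of all nodes is $A_U$-recurrent, and $G_{A_U}$ has no kernel by Proposition 3.5.

Suppose $U$ has an infinite branch $f$, and let $L$ be an $A_U$-recurrent Laver tree. Go to a node of $L\cap A_U$, and continue in $L$ with entries at least $f(0),f(1),\dots$. The current piece never ends, contrary to recurrence. So there is no such $L$, and $G_{A_U}$ is 2-harmless by Theorem 3.6.

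The map $U\mapsto G_{A_U}$ is continuous. Thus every coanalytic set is a continuous preimage of $\mathcal X$, and $\mathcal X$ is not analytic.

(b) Call $E\subseteq2^{\mathbb N}$ *reducible* if there is a Borel map $p\mapsto A(p)$ with the following properties. For $p\in E$, there is an $A(p)$-recurrent Laver tree at the root. For $p\notin E$, there is none at any node. By Theorem 3.6, every reducible set is a Borel preimage of $\mathcal X$.

Coanalytic sets are reducible by the proof of (a). For the next three constructions, fix $\pi:\mathbb N\to\mathbb N$ taking every value infinitely often.

*Analytic sets.* Let $A(p)$ consist of the nodes whose entrywise image under $\pi$ lies in the tree $U(p)$ of Section 2.2. If $f$ is an infinite branch of $U(p)$, the nodes mapped to initial segments of $f$ form a recurrent Laver tree at the root. If $U(p)$ has no infinite branch, no branch meets $A(p)$ infinitely often.

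*Countable unions.* Given sets $A_n$, put $A=\{jt:t\in A_{\pi(j)}\}$. If $L$ is an $A_n$-recurrent Laver tree at the root, then the root and the nodes $jt$ with $\pi(j)=n$ and $t\in L$ form an $A$-recurrent one. Conversely, an $A$-recurrent Laver tree, restricted to the extensions of one of its nodes $jt$, yields an $A_{\pi(j)}$-recurrent one at $t$.

*Countable intersections.* Given sets $A_n$, distribute the entries of a node $t$, from left to right, among initially empty nodes $t^0,t^1,\dots$. This is done in phases $m=0,1,\dots$. In phase $m$, entries are appended to $t^{\pi(m)}$, and the phase ends as soon as an appended entry produces a member of $A_{\pi(m)}$. Let $A$ consist of the nodes whose last entry ends a phase.

If each $A_n$ has a recurrent Laver tree $L_n$ at the root, then $\{t:t^n\in L_n\text{ for all }n\}$ is a Laver tree at the root. Every phase ends along each of its infinite branches, so it is $A$-recurrent.

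Suppose instead that some $A_n$ has no recurrent Laver tree at any node. It then has a cofinite level mapping $r$. In any Laver tree we can choose a branch on which every entry appended to $t^n$ obeys the inequalities for $r$. Along this branch only finitely many phases with $\pi(m)=n$ end, and hence only finitely many phases end at all. So the tree is not $A$-recurrent.

These constructions are Borel. Hence every set in the σ-algebra generated by the analytic sets is reducible.

Suppose $\mathcal X$ belonged to this σ-algebra. Then there are analytic classes $\mathcal X_n$ and a Borel set $B\subseteq2^{\mathbb N}$ such that

$$G\in\mathcal X\iff\{n:G\in\mathcal X_n\}\in B.$$

Let $W$ be a universal analytic set, and let $p\mapsto(p^0,p^1,\dots)$ be a homeomorphism of $2^{\mathbb N}$ onto $(2^{\mathbb N})^{\mathbb N}$. The set

$$E=\big\{p:\{n:(p^n,p)\in W\}\notin B\big\}$$

lies in the σ-algebra, so $E=g^{-1}(\mathcal X)$ for some Borel map $g$. Choose $p$ such that, for each $n$, the section of $W$ at $p^n$ is $g^{-1}(\mathcal X_n)$. Then $p\in E$ if and only if $g(p)\notin\mathcal X$, a contradiction. ■

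**4.2 Corollary** Let $H_0,H_1,\dots$ be graphs, and fix a notion of containment for which the graphs containing any one $H_i$ form an analytic class. If no cycle-free 2-harmless graph contains an $H_i$, then some countable cycle-free graph without a kernel contains no $H_i$.

Consequently, no such list characterizes the 2-harmless graphs or the kernel-perfect graphs, even among cycle-free graphs.

**Proof:** The graphs containing some $H_i$ form an analytic class. Apply Theorem 4.1(a). ■

A graph with a finitary Yablo minor is 2-dangerous [BS17]. The question of [Not26] about countable graphs without kernels is therefore the case of a list with one member.

### 4.3 Finite Programs

**4.3 Lemma** From an algorithm deciding the edges of a cycle-free graph $G$ on $\mathbb N$, one can compute a finite normal program $P_G$ with the following properties.

(a) Its dependency graph is cycle-free and, for each $n$, is $n$-harmless if and only if $G$ is.

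(b) If $P_G$ has a supported model, then $G$ has a kernel.

**Proof:** Use only the constant $0$ and a successor symbol $\mathsf s$, so that all ground terms are numerals. Take a deterministic register machine which halts on every input $(v,w)$ and accepts exactly when $v\to w$ is an edge. Introduce a predicate for each state, and the clauses

$$k(V)\leftarrow q_{\rm start}(W,0,V,W,0,\dots,0),$$

$$q(W,C,\vec R)\leftarrow q'(W,\mathsf s(C),\vec R'),$$

$$q_{\rm accept}(W,C,\vec R)\leftarrow\neg k(W).$$

The middle line stands for one clause for each increment instruction, and two for each test-and-decrement instruction. The latter have $0$ and $\mathsf s(R_i)$, respectively, in the tested register of the head. The rejecting state has no clause.

Each machine atom has out-degree at most one. The counter $C$ increases, so any cycle passes through $k$-atoms and would give a cycle in $G$. The chain starting from $k(v)$ with $W=w$ is finite. It reaches $k(w)$ if $v\to w$, and ends in an atom without out-neighbours otherwise.

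Given a local operator, the equations along each chain make its values functions of the value of $k(w)$ in the first case, and constants in the second. Substitution gives a local operator on $G$. A fixed point of that operator solves the equations at the $k$-atoms and all atoms reachable from them, and Lemma 2.1 handles the remaining atoms. Conversely, every local operator on $G$ arises in this way, by letting each machine atom with an out-neighbour copy it. This proves (a).

In a supported model, $k(v)$ is true exactly when $k(w)$ is false for some edge $v\to w$. So the $v$ with $k(v)$ false form a kernel. ■

**4.4 Theorem** Let $\mathcal P$ be a $\Pi^1_1$ set of finite normal programs which contains every program with a cycle-free 2-harmless dependency graph. Then $\mathcal P$ contains a program without a supported model.

**Proof:** By Kleene's normal form theorem, there is a uniformly computable sequence of non-empty trees $U_e$ for which the set of $e$ such that $U_e$ has an infinite branch is not $\Pi^1_1$. Let $P_e$ be the program which Lemma 4.3 assigns to $G_{A_{U_e}}$.

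By the proof of Theorem 4.1(a), $P_e\in\mathcal P$ if $U_e$ has an infinite branch, and $P_e$ has no supported model otherwise. If every member of $\mathcal P$ had a supported model, the set above would be a computable preimage of $\mathcal P$, and hence $\Pi^1_1$. ■

**4.5 Corollary** Fix a three-valued logic in which, for every $x$, the conjunction $\mathbf f\wedge x$ is false and both $x\leftarrow\mathbf f$ and $\mathbf t\leftarrow x$ are true. There is a finite normal program all of whose two-valued local consequence operators have fixed points, but which has a local consequence operator without a fixed point in this logic.

**Proof:** Take $P_{G^*}$ and prefix every clause body with a new atom $g$ which heads no clause. Every local operator is constant at $g$, so the dependency graph remains 2-harmless.

By Theorem 3.7 and Lemma 4.3, the dependency graph of $P_{G^*}$ carries a three-valued local operator $T_0$ without a fixed point. Put $T(I)(g)=\mathbf f$. For any other atom $B$, put $T(I)(B)=\mathbf t$ if $B$ heads a ground clause and $I(g)\neq\mathbf f$, and $T(I)(B)=T_0(I)(B)$ otherwise.

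Then $T$ is local. For each ground clause, either the body is false in $I$ or the head is true in $T(I)$, so $T$ is a consequence operator. A fixed point of $T$ would make $g$ false, and so would restrict to a fixed point of $T_0$. ■

## 5 Conclusions and Further Work

In two-valued logic, the existence assertion of [HHS04, Theorem 4.23] extends well beyond acyclic programs. Its exact range, however, cannot be described by countably many analytic conditions on the dependency graph, in any Boolean combination. That range also shrinks when a third truth value is added.

Several questions remain. Our lower bounds concern two-valued logic, and Theorem 3.7 shows that their proof does not extend to three values. We do not know whether the 3-dangerous graphs have a countable list of obstructions. Nor do we know whether $n$-harmless and $(n+1)$-harmless graphs differ for any $n\ge3$. Finally, kernel-perfectness is a $\Pi^1_2$ property by its definition, and Theorem 4.1 leaves open whether it is complete for that class.

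## References

[BGW12] Marc Bezem, Clemens Grabmayer, and Michał Walicki. Expressive power of digraph solvability. *Annals of Pure and Applied Logic*, 163(3):200–213, 2012.

[BS17] Timo Beringer and Thomas Schindler. A graph-theoretic analysis of the semantic paradoxes. *Bulletin of Symbolic Logic*, 23(4):442–492, 2017.

[DW26] Sjur Dyrkolbotn and Michał Walicki. Parity-safe digraphs with countably many ends are kernel-perfect. arXiv:2611.29786, 2026.

[GRSS95] Martin Goldstern, Miroslav Repický, Saharon Shelah, and Otmar Spinas. On tree ideals. *Proceedings of the American Mathematical Society*, 123(5):1573–1581, 1995.

[HHS04] Pascal Hitzler, Steffen Hölldobler, and Anthony K. Seda. Logic programs and connectionist networks. *Journal of Applied Logic*, 2(3):245–272, 2004.

[Kec95] Alexander S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[Kla94] Nils Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Annals of Pure and Applied Logic*, 69:243–268, 1994.

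[MNR94] V. Wiktor Marek, Anil Nerode, and Jeffrey B. Remmel. The stable models of a predicate logic program. *The Journal of Logic Programming*, 21(3):129–154, 1994.

[Not26] A note on dangerous digraphs without finitary Yablo minors. arXiv:2612.14981, 2026.

[RRM13] Landon Rabern, Brian Rabern, and Matthew Macauley. Dangerous reference graphs and semantic paradoxes. *Journal of Philosophical Logic*, 42(5):727–765, 2013.

[TV21] Stevo Todorčević and Zoltán Vidnyánszky. A complexity problem for Borel graphs. *Inventiones Mathematicae*, 226:225–249, 2021.

[Wal19] Michał Walicki. Kernels of digraphs with finitely many ends. *Discrete Mathematics*, 342(2):473–486, 2019.

[Yab93] Stephen Yablo. Paradox without self-reference. *Analysis*, 53(4):251–252, 1993.
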